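# Sharp KL Bias of the Inexact Langevin Algorithm with Application to Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of a score estimator affects the Inexact Langevin Algorithm (ILA) when the target is smooth and satisfies a log-Sobolev inequality (LSI). Wibisono and Yang bounded the Kullback-Leibler (KL) bias by the log moment generating function (MGF) of the squared error. We show that once this quantity is at most $1/2$, the bias is governed by a negative Sobolev norm of the error, which can be arbitrarily smaller. Our upper and lower bounds hold for each individual estimator. Apart from the discretization error, they match up to absolute constants for log-concave targets, and up to logarithms of the condition number in general. A second theorem allows errors with arbitrarily large MGF, provided their large part is bounded and has small local averages. Neither theorem requires the estimator to be continuous. As an application, we show that population score matching over a linear class gives a KL bias of fourth order in the approximation scale of the class, where the MGF bound gives second order.

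## 1 Introduction

A Langevin sampler driven by an estimated score converges to the wrong distribution. Existing long-time guarantees bound this bias by the magnitude of the score error. Magnitude ignores cancellation: an error that oscillates, or that circulates mass without accumulating it, may hardly change the output. In this paper we identify the functional of the error that determines the bias.

### 1.1 Related work

For exact scores, [VW19] proved KL convergence of the Unadjusted Langevin Algorithm under LSI and smoothness. For estimated scores, the benchmark is Theorem 2 of Wibisono and Yang [WY22]. If the target $\nu$ is $\alpha$-LSI and $L$-smooth, the estimator is $L_s$-Lipschitz, and the step size $h$ is small, it gives

$$H_\nu(\rho_k)\le e^{-\alpha hk/4}H_\nu(\rho_0)+O\Big(\frac{dL_s(L_s+L)}{\alpha}h\Big)+\frac83\varepsilon_{\rm mgf}.\tag{1}$$

Here $\varepsilon_{\rm mgf}$ is the log-MGF of the squared error at order $9/\alpha$. Later work showed that the tail condition is needed. Moment bounds do not suffice for Langevin dynamics [CCSW26], and neither moment nor sub-Weibull bounds suffice for any algorithm [GTYZ26]. These are worst-case results, and they do not determine the bias of a given estimator.

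Weaker measures of error have been used over finite time horizons. For diffusion models, [KTV26] replaces the $L^2$ error by the $L^2$ norm of its gradient component. The adjoint analysis of [GMRR26] treats individual test statistics, with a remainder quadratic in the $L^2$ error. Stability of SDEs in negative Sobolev norms is studied in [GL22], and [CCLZ26] uses such norms for discretization error.

The first-order response of an invariant law is classically described by a Poisson equation [Sch68, MST10], which also underlies Stein discrepancies [GDVM19]. Our error functional is the norm of this response. The difficulty is that the higher-order terms, if bounded by the magnitude of the error, can be much larger than the response itself.

### 1.2 Our contribution

Project the score error onto gradient fields, and let $\eta^2$ be the variance of the potential of the projection. Theorem 1 bounds the KL bias of ILA above and below in terms of $\eta^2$. The constants are dimension-free, and the error may remain of constant size while $\eta\to0$. Theorem 2 contains a version of (1) with no Lipschitz assumption on the estimator, and it also tolerates large oscillating errors. Table 1 summarizes the comparison.

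| reference | estimator | size of error | bias due to score error | lower bound for each estimator |
|---|---|---|---|---|
| [WY22] | Lipschitz | $\varepsilon_{\rm mgf}<\infty$ | $\varepsilon_{\rm mgf}$ | none |
| Theorem 1 | measurable | $\varepsilon_{\rm mgf}\le1/2$ | $\min\{\Lambda\eta^2,\varepsilon_{\rm mgf}\}$ | $\eta^2/\Lambda$ |
| Theorem 2 | measurable | finite MGF plus a part bounded by $M$ | log-MGFs, with the bounded part locally averaged, plus $hM^4/\alpha$ | none |

Table 1: KL bias of ILA, omitting absolute constants and discretization error. Here $1\le\Lambda\le1+\log(1+L/\alpha)$, and $\Lambda=1$ for log-concave targets.

## 2 Problem Setting

The target is $\nu\propto e^{-f}$ on $\mathbb R^d$, with score $s_\nu=-\nabla f$.

### 2.1 Sampling with exact score function

The Langevin dynamics

$$dX_t=s_\nu(X_t)\,dt+\sqrt2\,dW_t\tag{2}$$

is reversible with respect to $\nu$. Its semigroup is $P_t=e^{-tA}$, where $A=-\Delta-s_\nu\cdot\nabla$ is self-adjoint on $L^2(\nu)$ with domain $D(A)$.

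### 2.2 Sampling with inexact score function

Given a Borel measurable estimator $s:\mathbb R^d\to\mathbb R^d$, ILA iterates

$$x_{k+1}=x_k+h\,s(x_k)+\sqrt{2h}\,z_k,\tag{3}$$

with independent $z_k\sim\mathcal N(0,I)$. We write $\rho_k$ for the law of $x_k$ and $\xi=s-s_\nu$ for the score error.

### 2.3 Notations and definitions

We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a function under $\nu$ or of a random variable. The $L^2(\nu)$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The KL divergence is $H_\nu(\rho)={\rm KL}(\rho\,\|\,\nu)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1** (MGF error). For a vector field $F$, let $\varepsilon(F)=\log\mathbb E_\nu\exp(9|F|^2/\alpha)$. We write $\varepsilon_{\rm mgf}=\varepsilon(\xi)$.

**Definition 2** (Weak error). For $\xi\in L^2(\nu)$, let $\psi\in H^1(\nu)$ be the mean-zero minimizer of $\|\xi-\nabla\psi\|$. The weak error is $\eta=\|\psi\|$.

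Under LSI the minimizer exists and is unique, by the Poincaré inequality. It satisfies $\langle\xi,\nabla g\rangle=\langle\psi,Ag\rangle$ for $g\in D(A)$. Thus $\eta$ is a seminorm of $\xi$ of Sobolev order $-1$, and it equals the Stein discrepancy

$$\eta=\sup\big\{\mathbb E_\nu[\Delta g+s\cdot\nabla g]:\ g\in C_c^\infty,\ \|Ag\|\le1\big\}.$$

The Poincaré and Jensen inequalities give

$$\eta^2\le\frac{\|\nabla\psi\|^2}{\alpha}\le\frac{\|\xi\|^2}{\alpha}\le\frac{\varepsilon_{\rm mgf}}9.\tag{4}$$

## 3 Main results

We make the same two assumptions on the target as [WY22].

**Assumption 1** (LSI). For all $\varphi\in H^1(\nu)$, ${\rm Ent}_\nu(\varphi^2)\le\frac2\alpha\|\nabla\varphi\|^2$.

**Assumption 2** ($L$-smoothness). The score $s_\nu$ is $L$-Lipschitz.

Choose $K\in[0,L]$ with $\nabla^2f\succeq-KI$ almost everywhere, and set

$$\Lambda=1+\log(1+K/\alpha),\qquad \delta^2=\frac{dL^2h}{\alpha}.$$

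### 3.1 Matching upper and lower bounds on the bias

**Theorem 1** (Sharp KL bias of ILA). *Suppose Assumptions 1 and 2 hold, $\varepsilon_{\rm mgf}\le1/2$, and $0<h\le c\alpha/L^2$.*

*(a) For every $\rho_0$ and every $k\ge0$,*

$$H_\nu(\rho_k)\le Ce^{-c\alpha hk}\big(1+H_\nu(\rho_0)\big)+C\min\Big\{\Lambda\eta^2,\frac{\|\xi\|^2}\alpha\Big\}+C\delta^2.$$

*(b) If $\delta\le c$, then ILA has a unique invariant law $\rho_\infty$, and $\rho_k\to\rho_\infty$ in total variation from every initialization. Moreover,*

$$\liminf_{k\to\infty}H_\nu(\rho_k)\ge H_\nu(\rho_\infty)\ge\frac{c\,\eta^2}{\Lambda}-C\delta^2.$$

*(c) If $\delta\le c$ and $\log\mathbb E_\nu e^{r|\xi|^2}\le1/2$ for some $r\ge300\Lambda/\alpha$, then*

$$\Big\|\frac{\rho_\infty}{\nu}-1-\psi\Big\|\le\sqrt{\frac{300\Lambda}{r\alpha}}\;\eta+C\delta.$$

The proof is in Appendix 7.3. By (4), the score term in (a) never exceeds that of (1) by more than a constant factor. The condition $\varepsilon_{\rm mgf}\le1/2$ covers every case in which (1) certifies a bias of at most $4/3$. By (b), no other functional of the error can improve on $\eta^2$ by more than a factor $C\Lambda$ as $h\to0$.

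Here is the idea. Up to discretization error, $v=\rho_\infty/\nu-1$ satisfies

$$\langle v,Ag\rangle=\langle\psi,Ag\rangle+\langle v\xi,\nabla g\rangle.$$

We test this equation with $g=(\mu+A)^{-1}v$, where $\mu\asymp\alpha\Lambda$. A second-order LSI (Lemma 4) shows that the last term is at most two thirds of the left side. It can therefore be absorbed, leaving no remainder that depends on the magnitude of $\xi$.

### 3.2 Convergence under large oscillating errors

The next result places no upper limit on $\varepsilon_{\rm mgf}$.

**Theorem 2** (Local averages suffice). *Suppose Assumptions 1 and 2 hold. Write $\xi=\xi_1+\xi_2$ with $\sup|\xi_2|\le M$, and let $\bar\xi_2=\xi_2*\mathcal N(0,\frac h4I)$. If $0<h\le c\alpha/L^2$ and $hM^2\le1$, then*

$$H_\nu(\rho_k)\le2e^{-\alpha hk/4}H_\nu(\rho_0)+\frac32\big(\varepsilon(\xi_1)+\varepsilon(\bar\xi_2)\big)+\frac{C(dL^2+M^4)}{\alpha}h.$$

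The proof is in Appendix 7.2. The decomposition and the averaging occur only in the analysis; the algorithm is still (3). Taking $\xi_2=0$ recovers the rate and MGF order of (1), with $L$ in place of $L_s$.

## 4 Comparing different error assumptions

**Example 1** (Oscillation). Let $\nu=\mathcal N(0,1)$ and $\xi(x)=a\sin(\omega x)$, with $\omega\ge1$. Then $\|\xi\|^2\ge a^2/3$. Since $\xi$ is a gradient, bounds based on the MGF, the $L^2$ norm, or the gradient component all stay of order at least $a^2$.

However, $\psi=-(a/\omega)\cos(\omega x)+{\rm const}$, so $\eta^2\le a^2/\omega^2$. For $a^2\le1/18$, Theorem 1 gives bias $O(a^2/\omega^2+h)$.

For arbitrary $a$, take $\xi_2=\xi$ in Theorem 2, so that $\bar\xi_2=e^{-\omega^2h/8}\xi$. For large $\omega$, the step size $h=8\omega^{-2}\log\omega$ gives bias $O((1+a^4)\omega^{-2}\log\omega)$.

**Example 2** (Circulation). Let $\nu=\mathcal N(0,I_2)$ and $\xi(x)=\frac17(-x_2,x_1)$. Then $\varepsilon_{\rm mgf}=\log(49/31)<1/2$, and the right side of (1) exceeds $1$. Since $\nabla\cdot(\nu\xi)=0$, we have $\eta=0$, and Theorem 1 gives bias $O(h)$.

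**Example 3** (Some bound on $\varepsilon_{\rm mgf}$ is needed in Theorem 1). We use the familiar mixture obstruction [LLT22]. Let $\nu=\mathcal N(0,1)$, and let $s$ be the score of $\pi=\frac12(\nu+\nu')$, where $\nu'=\mathcal N(m,1)$. Then $\xi=m\nu'/(\nu+\nu')$ is bounded, and

$$\eta^2\le\|\xi\|^2\le m^2\int\sqrt{\nu\nu'}=m^2e^{-m^2/8}.$$

As $k\to\infty$ and then $h\to0$, ILA approaches $\pi$ [VW19]. But $H_\nu(\pi)\ge m^2/8$ by Talagrand's inequality.

## 5 Application to score matching

The minimizer of the population loss $\|s-s_\nu\|^2$ over a closed linear class $\mathcal V$ has an error orthogonal to $\mathcal V$. At a critical point of a differentiable parametric model, the error is likewise orthogonal to the tangent space. Theorem 1 lets us exploit this through the Aubin–Nitsche duality argument from finite element theory [Cia78].

Say that $\mathcal V\subset L^2(\nu;\mathbb R^d)$ has *approximation scale* $\sigma$ if

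$${\rm dist}(F,\mathcal V)^2\le\sigma^2\big(\|\nabla F\|^2+\alpha\|F\|^2\big)\qquad\text{for all }F\in H^1(\nu;\mathbb R^d).$$

**Corollary 1.** *Under the assumptions of Theorem 1, suppose $\xi\perp\mathcal V$ and $\mathcal V$ has approximation scale $\sigma$. Then $\eta^2\le(2+K/\alpha)\sigma^2\|\xi\|^2$. If $s$ is the orthogonal projection of $s_\nu$ onto $\mathcal V$ and $H_\nu(\rho_0)<\infty$, then*

$$\limsup_{k\to\infty}H_\nu(\rho_k)\le C\Lambda(1+K/\alpha)\,dL^2\sigma^4+C\delta^2.$$

*Proof.* Let $g=A^{-1}\psi$. The Bochner and Poincaré inequalities (Appendix 7.1) give $\|\nabla^2g\|^2+\alpha\|\nabla g\|^2\le(2+K/\alpha)\eta^2$. Hence

$$\eta^2=\langle\xi,\nabla g\rangle\le\|\xi\|\,{\rm dist}(\nabla g,\mathcal V)\le\|\xi\|\,\sigma\sqrt{2+K/\alpha}\;\eta.$$

For the projection, $\|\xi\|^2\le\sigma^2(dL^2+\alpha dL)\le2dL^2\sigma^2$. Now apply Theorem 1(a). ∎

**Example 4** (Piecewise constant scores). Let $\mathcal V$ consist of the fields that are constant on the cubes of a grid of side $\ell$, where $18dL^2\ell^2\le\alpha$. The projection satisfies $|\xi|\le L\ell\sqrt d$, so $\varepsilon_{\rm mgf}\le1/2$.

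On each cube, $f$ is within $Ld\ell^2/8\le1/144$ of an affine function. A log-affine density on the cube has Poincaré constant at most $\ell^2/\pi^2$, by tensorization of the one-dimensional bound. By bounded perturbation, we may take $\sigma=\ell$. The score contribution to the bias is therefore $O(\ell^4)$, although $\|\xi\|^2$ is of order $\ell^2$ already for a Gaussian target.

## 6 Conclusion and discussion

The MGF condition keeps ILA stable, while the weak error $\eta$ determines its bias. Three limitations remain. We do not know whether the factor $\Lambda$ can be removed for targets that are not log-concave. For $\varepsilon_{\rm mgf}>1/2$ we prove only the upper bound of Theorem 2. Finally, the discretization term remains first order in $h$, as in (1), and we have not optimized the absolute constants.

## References

[BGL14] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

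[CCLZ26] F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

[CCSW26] D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.

[Cia78] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

[DNR23] A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. *COLT*, 2023.

[Fei75] G. F. Feissner. Hypercontractive semigroups and Sobolev's inequality. *Trans. Amer. Math. Soc.*, 210, 1975.

[GDVM19] J. Gorham, A. Duncan, S. Vollmer, and L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.*, 29, 2019.

[GL22] L. Galeati and C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670, 2022.

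[GMRR26] G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

[GTYZ26] A. Gu, K. Tian, H. Yang, and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.

[KTV26] N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.

[LLT22] H. Lee, J. Lu, and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227, 2022.

[LZ88] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[MST10] J. Mattingly, A. Stuart, and M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 48, 2010.

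[Sch68] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5, 1968.

[VW19] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[Wan17] F.-Y. Wang. Estimates for invariant probability measures of degenerate SPDEs with singular and path-dependent drifts. arXiv:1701.01248, 2017.

[WY22] A. Wibisono and K. Y. Yang. Convergence in KL divergence of the inexact Langevin algorithm with application to score-based generative models. arXiv:2211.01512, 2022, and later revisions.

## 7 Appendix

### 7.1 Preliminaries

The change of variables $x\mapsto\sqrt\alpha\,x$ replaces $(L,K,M,h,r)$ by $(L/\alpha,K/\alpha,M/\sqrt\alpha,\alpha h,\alpha r)$. It preserves $\eta$, $\delta$, $\Lambda$, the MGF errors and all divergences. We therefore assume $\alpha=1$ throughout. Then $L\ge1$, so $h\le hL\le hdL\le\delta^2$.

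We use the following standard facts; see [BGL14] and, for the last, [VW19].

- **Entropy inequality.** We have $\mathbb E_\rho V\le H_\nu(\rho)+\log\mathbb E_\nu e^V$, and $H_\nu(\rho)$ is the supremum of $\mathbb E_\rho V-\log\mathbb E_\nu e^V$ over bounded $V$. In particular, if $\log\mathbb E_\nu e^{r|\xi|^2}\le1/2$, then
$$r\|\varphi\xi\|^2\le{\rm Ent}_\nu(\varphi^2)+\tfrac12\|\varphi\|^2.\tag{5}$$
- **Poincaré inequality.** For mean-zero $g$, $\|g\|\le\|\nabla g\|\le\|Ag\|$ and $\|P_tg\|\le e^{-t}\|g\|$.
- **Hypercontractivity.** If $a>1$ and $b-1\le(a-1)e^{2t}$, then $\|P_t\varphi\|_b\le\|\varphi\|_a$.
- **Bochner inequality.** The space $C_c^\infty$ is a core for $A$, and $\|\nabla^2g\|^2\le\|Ag\|^2+K\|\nabla g\|^2$ for $g\in D(A)$.
- **Score moments.** We have $\|s_\nu\|^2\le dL$ and $\mathbb E_\rho|s_\nu|^2\le4L^2H_\nu(\rho)+2dL$.

Let $(X_t)$ solve (2) with $X_0\sim\nu$, and put $t_-=h\lfloor t/h\rfloor$. Define

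$$D_t=s_\nu(X_{t_-})-s_\nu(X_t),\qquad b_t=\xi(X_{t_-})+D_t,$$

$$Z_t=\exp\Big(\frac1{\sqrt2}\int_0^tb_\tau\cdot dW_\tau-\frac14\int_0^t|b_\tau|^2d\tau\Big).$$

Conditionally on the start of a step, both the Langevin dynamics and a Brownian motion with constant drift have laws equivalent to that of the driftless process. Girsanov's theorem therefore applies step by step. For a probability density $u$ relative to $\nu$, weighting by $u(X_0)Z_t$ gives the interpolated ILA, which has drift $s(X_{t_-})$ and initial law $u\nu$.

**Lemma 1.** *If $0\le8\lambda L^2h\le1$, then $\log\mathbb Ee^{\lambda|D_t|^2}\le4\lambda\delta^2$. For $a\ge1$,*

$$\mathbb E[Z_t^a\mid X_0]\le\mathbb E\Big[\exp\Big(\big(a^2-\tfrac a2\big)\int_0^t|b_\tau|^2d\tau\Big)\,\Big|\,X_0\Big]^{1/2}.$$

*Proof.* For the first claim, stationarity lets us take $t<h$. Following [LZ88], subtract the integral form of (2) for the reversed path from that for the forward path. The drift integrals cancel, so $X_t-X_0=(W_t-\hat W_t)/\sqrt2$, where $W_t$ and $\hat W_t$ each have law $\mathcal N(0,tI)$. By convexity,

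$$\mathbb Ee^{\lambda|D_t|^2}\le\mathbb Ee^{2\lambda L^2|W_t|^2}=(1-4\lambda L^2t)^{-d/2}\le e^{4\lambda\delta^2}.$$

For the second claim, write $Z=e^{N-[N]/2}$ with $[N]_t=\frac12\int_0^t|b_\tau|^2d\tau$. Apply Cauchy–Schwarz to $Z^a=e^{aN-a^2[N]}\,e^{(a^2-a/2)[N]}$. The square of the first factor is a supermartingale started at $1$. ∎

### 7.2 Proof of Theorem 2

We observe the chain after half of the noise in each step has been added. The other half then averages the next score evaluation. The fourth-power remainder is analogous to the one for stochastic gradients in [DNR23], although our error is deterministic. We need two lemmas.

**Lemma 2.** *Let $0<t\le h\le c/L^2$ and $G_t(y)=\mathcal N(y+ts_\nu(y),2tI)$. For every Markov kernel $Q$,*

$$H_\nu(\rho Q)\le(1-0.994\,t)H_\nu(\rho)+\tfrac52\,\mathbb E_{y\sim\rho}{\rm KL}(Q(y)\,\|\,G_t(y))+Ct\delta^2.$$

**Lemma 3.** *Let $z,z'$ be independent standard Gaussians, and let $a_1,a_2$ be measurable vector fields with $|a_2|\le\beta\le1$. Put $\bar a_2(x)=\mathbb Ea_2((\sqrt3x+z')/2)$. Then*

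$${\rm KL}\big({\rm Law}(z+a_1(z)+a_2(z)+z')\,\|\,\mathcal N(0,2I)\big)\le\mathbb E|a_1(z)|^2+\tfrac43\mathbb E|\bar a_2(z)|^2+2\beta^4.$$

#### 7.2.1 Proof of Lemma 2

Let $Z^0$ be the weight $Z$ with $\xi=0$, and write $\mathbb E_y$ for expectation given $X_0=y$. For bounded $\varphi$, the entropy inequality and Hölder's inequality give

$$\begin{aligned}Q\varphi(y)-\tfrac52{\rm KL}(Q(y)\|G_t(y))&\le\tfrac52\log\mathbb E_y\big[Z_t^0e^{2\varphi(X_t)/5}\big]\\&\le V(y)+2\log P_te^{\varphi/2}(y),\end{aligned}$$

where $V(y)=\frac12\log\mathbb E_y(Z_t^0)^5$. The entropy inequality and hypercontractivity from $L^2$ to $L^{1+e^{2t}}$ yield

$$\mathbb E_\rho\big[2\log P_te^{\varphi/2}\big]\le\frac2{1+e^{2t}}H_\nu(\rho)+\log\mathbb E_\nu e^\varphi.$$

By Lemma 1, $V(y)\le\frac14\log\mathbb E_y\exp(22.5\int_0^t|D_\tau|^2d\tau)$. Since $50/t\ge1$, two applications of Jensen's inequality give

$$\mathbb E_\nu e^{200V/t}\le\frac1t\int_0^t\mathbb Ee^{1125|D_\tau|^2}d\tau\le e^{4500\delta^2}.$$

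Hence $\mathbb E_\rho V\le\frac t{200}H_\nu(\rho)+Ct\delta^2$. For small $t$, we have $\frac2{1+e^{2t}}+\frac t{200}\le1-0.994t$. Taking the supremum over $\varphi$ proves the lemma. ∎

#### 7.2.2 Proof of Lemma 3

Let $\pi$ be the law in the statement, let $\pi_2$ be the same law with $a_1=0$, and let $\gamma=\mathcal N(0,2I)$. Applying the entropy inequality to $\log(d\pi_2/d\gamma)$, with reference measure $\pi_2$, gives

$${\rm KL}(\pi\|\gamma)\le2\,{\rm KL}(\pi\|\pi_2)+\chi^2(\pi_2\|\gamma).$$

Conditioning on $z$ shows that $2\,{\rm KL}(\pi\|\pi_2)\le\mathbb E|a_1(z)|^2$.

Let $Y=(z+z')/\sqrt2$. The density $d\pi_2/d\gamma$ at $\sqrt2Y$ equals $\mathbb E[e^{a_2(z)\cdot z'-|a_2(z)|^2/2}\mid Y]$. Write the exponential as $1+a_2(z)\cdot z'+R$. Then

$$\mathbb E[R^2\mid z]=e^{|a_2(z)|^2}-1-|a_2(z)|^2\le\beta^4,$$

and so

$$\chi^2(\pi_2\|\gamma)\le2\big\|\mathbb E[a_2(z)\cdot z'\mid Y]\big\|_2^2+2\beta^4.$$

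Let a superscript $(j)$ denote the Hermite component of degree $j$. For a polynomial $\Phi$, integration by parts in $z'$ gives

$$\mathbb E[a_2(z)\cdot z'\,\Phi(Y)]=\sum_{j\ge0}2^{-(j+1)/2}\,\mathbb E\big[a_2^{(j)}(z)\cdot\nabla\Phi^{(j+1)}(z)\big].$$

Now $\mathbb E|\nabla\Phi^{(j+1)}|^2=(j+1)\mathbb E|\Phi^{(j+1)}|^2$ and $(j+1)2^{-(j+1)}\le\frac23(\frac34)^j$. By duality and Mehler's formula,

$$\big\|\mathbb E[a_2(z)\cdot z'\mid Y]\big\|_2^2\le\frac23\sum_{j\ge0}\Big(\frac34\Big)^j\mathbb E|a_2^{(j)}(z)|^2=\frac23\mathbb E|\bar a_2(z)|^2.\qquad∎$$

#### 7.2.3 Proof of Theorem 2

Assume that the right side is finite and $k\ge1$. Using independent standard Gaussians, realize ILA as

$$y_{k+1}=x_k+hs(x_k)+\sqrt h\,z_k',\qquad x_{k+1}=y_{k+1}+\sqrt h\,z_{k+1}.$$

Put $E_k=H_\nu({\rm Law}(y_k))$. Translating a law $\rho$ by a vector $w$ raises its KL divergence by at most $w\cdot\mathbb E_\rho\nabla f+L|w|^2/2$. Averaging over Gaussian $w$ and using convexity, we get

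$$H_\nu(\rho*\mathcal N(0,tI))\le H_\nu(\rho)+\delta^2\qquad(t\le h).\tag{6}$$

Given $y_k=y$, the next point has the law of $y+hs_\nu(y)+\sqrt h\,(z+a_1(z)+a_2(z)+z')$, where

$$a_1(z)=\sqrt h\,\big[\xi_1(y+\sqrt hz)+s_\nu(y+\sqrt hz)-s_\nu(y)\big],\qquad a_2(z)=\sqrt h\,\xi_2(y+\sqrt hz).$$

We have $|a_1(z)|^2\le\frac43h|\xi_1(y+\sqrt hz)|^2+4h^2L^2|z|^2$. By Lemma 3, the expected KL divergence of this transition from $G_h$ is at most

$$\frac{4h}3\,\mathbb E\Big[|\xi_1(y_k+\sqrt hz)|^2+\big|\bar\xi_2\big(y_k+\tfrac{\sqrt{3h}}2z\big)\big|^2\Big]+4h\delta^2+2h^2M^4.$$

Let $\bar\varepsilon=\varepsilon(\xi_1)+\varepsilon(\bar\xi_2)$. By (6) and the entropy inequality, the expectation in the last display is at most $(2E_k+2\delta^2+\bar\varepsilon)/9$. Since $0.994-\frac{20}{27}>\frac14$, Lemma 2 gives

$$E_{k+1}\le(1-h/4)E_k+\tfrac{10}{27}h\bar\varepsilon+Ch(\delta^2+hM^4).$$

For the initial half step, compare $\mathcal N(x+hs(x),hI)$ with $G_{h/2}(x)$. Their KL divergence is $\frac h2|\xi(x)+s_\nu(x)/2|^2$. Lemma 2, the entropy inequality and the score moment bound give

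$$E_1\le(1+ChL^2)H_\nu(\rho_0)+Ch\bar\varepsilon+C(hM^2+\delta^2).$$

Note that $hM^2\le hM^4+\delta^2$. Iterating and applying (6), we obtain

$$H_\nu(\rho_k)\le(1+ChL^2)(1-h/4)^{k-1}H_\nu(\rho_0)+\big(\tfrac{40}{27}+Ch\big)\bar\varepsilon+C(\delta^2+hM^4).$$

This proves the theorem when $hL^2$ is below a small absolute constant. ∎

### 7.3 Proof of Theorem 1

Fix a sufficiently small absolute constant $\delta_0$. If $\delta>\delta_0$, part (a) follows from Theorem 2 with $\xi_2=0$, because $\varepsilon_{\rm mgf}\le C\delta^2$. We may thus assume $\delta\le\delta_0$.

Let $\mathcal T$ be the action of one ILA step on densities relative to $\nu$. It extends linearly to $L^1(\nu)$, and

$$\langle\mathcal T^kw,\varphi\rangle=\mathbb E[w(X_0)Z_{kh}\varphi(X_{kh})].\tag{7}$$

Set $n=\lceil1.12/h\rceil$ and $T=nh\in[1.12,1.13]$. Set also $p=99/49$ and $q=198$, so that $1/p+1/q=1/2$ and the conjugate exponent of $p$ is $1.98$.

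We use four lemmas. The first is a second-order LSI in the spirit of [Fei75]. Applying LSI and the Bochner inequality directly would cost a factor linear in $K$; the lemma reduces this to a logarithm.

**Lemma 4.** *For $g\in D(A)$,*

$${\rm Ent}_\nu(|\nabla g|^2)\le3\|Ag\|^2+65\Lambda\|\nabla g\|^2.$$

**Lemma 5.** *For $w\in L^2(\nu)$ we have $\|\mathcal T^nw\|_p\le e^{1/12}\|w\|$. If $w$ has mean zero, then $\|\mathcal T^nw\|\le0.99\|w\|$. ILA converges in total variation from every initialization to a unique invariant law $\rho_\infty=u\nu$, and $\|u\|_p\le C$.*

From now on, $u$ denotes this invariant density and $v=u-1$.

**Lemma 6.** *For $g\in D(A)$,*

$$\big|\langle v,Ag\rangle-\langle u\xi,\nabla g\rangle\big|\le C\delta\|\nabla g\|+C\sqrt h\,\|Ag\|.$$

**Lemma 7.** *We have $\|v\|^2\le C\big(H_\nu(\rho_\infty)+\delta^2\big)$.*

#### 7.3.1 Proof of Lemma 4

By the core property and Fatou's lemma, it suffices to consider a function in $C_c^\infty$ plus a constant. Normalize so that $\mathbb E_\nu g=0$ and $\|\nabla g\|=1$. Put $m=\|Ag\|$ and $B=100(1+K)$, and define

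$$U=\big(3+g^2+|\nabla g|^2/B\big)^{1/2},\qquad V=\log U^2\ge1,\qquad I=\mathbb E_\nu[|\nabla g|^2V].$$

Since $|\nabla g|^2\le BU^2$, we have ${\rm Ent}_\nu(|\nabla g|^2)\le\log B+I$. It remains to bound $I$.

The Poincaré inequality gives $\mathbb E_\nu e^V\le5$. Pointwise,

$$|g||\nabla V|\le2|\nabla U|,\qquad|\nabla U|^2\le|\nabla g|^2+|\nabla^2g|^2/B.$$

The Bochner inequality then gives $\|\nabla U\|\le2+m/10$.

Let $\varphi=g\sqrt V$. Then $\|\nabla\varphi\|\le\sqrt I+\|\nabla U\|$. Apply the entropy inequality and LSI twice, first with weight $g^2$ and then with weight $\varphi^2$:

$$\|\varphi\|^2=\mathbb E_\nu[g^2V]\le2+\log5\le4,\qquad\|gV\|^2=\mathbb E_\nu[\varphi^2V]\le2\|\nabla\varphi\|^2+8.$$

Consequently $\|gV\|\le\sqrt{2I}+0.15m+5.7$. Integration by parts now gives

$$\begin{aligned}I&=\langle Ag,gV\rangle-\mathbb E_\nu[g\,\nabla g\cdot\nabla V]\\&\le m\|gV\|+2\|\nabla U\|\le\tfrac12I+1.15m^2+6m+4.\end{aligned}$$

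Thus $I\le2.3m^2+12m+8\le3m^2+60$. Finally, $60+\log B\le65\Lambda$. ∎

#### 7.3.2 Proof of Lemma 5

We combine Girsanov's theorem with hypercontractivity, as [Wan17] does for singular diffusions.

We have $8.475|b_t|^2\le8.9|\xi(X_{t_-})|^2+178|D_t|^2$. Hölder's inequality with exponents $90/89$ and $90$, together with Lemma 1, gives

$$\log\mathbb Ee^{8.475|b_t|^2}\le\tfrac{89}{90}\varepsilon_{\rm mgf}+712\delta^2\le\tfrac12.\tag{8}$$

Since $7.5T\le8.475$, Lemma 1 and Jensen's inequality imply $\mathbb EZ_T^3\le e^{1/4}$. For $x\ge0$ we have $|x-1|^3\le x^3-1-3(x-1)$. As $\mathbb EZ_T=1$, it follows that

$$\|Z_T\|_3\le e^{1/12},\qquad\|Z_T-1\|_3\le(e^{1/4}-1)^{1/3}\le0.66.$$

Because $0.32e^{2T}\ge3$, the operator $P_T$ is a contraction from $L^{1.32}$ to $L^4$. Hence

$$\|w(X_0)\varphi(X_T)\|_{3/2}=\big\langle|w|^{3/2},P_T|\varphi|^{3/2}\big\rangle^{2/3}\le\|w\|_2\,\|\varphi\|_{1.98}.$$

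Hölder's inequality in (7) now gives

$$\|\mathcal T^nw\|_p\le e^{1/12}\|w\|,\qquad\|(\mathcal T^n-P_T)w\|\le0.66\|w\|.$$

Since $e^{-T}\le0.33$, the contraction on mean-zero functions follows.

The probability densities form a closed subset of $L^2(\nu)$, so $\mathcal T^n$ has a unique fixed point $u$ among them. It satisfies $\|u-1\|\le0.99\|u-1\|+0.66$, and hence $\|u\|_p\le C$.

The operator $\mathcal T$ is an $L^1$ contraction, and $L^2$ densities are dense among all densities. Therefore $\mathcal T^{jn}w\to u$ in $L^1$ for every density $w$. Taking $w=\mathcal Tu$ shows that $\mathcal Tu=u$. The $L^1$ distance to $u$ is then nonincreasing, so the whole sequence $\mathcal T^kw$ converges. Every initial law has a density after one step, which completes the proof. ∎

#### 7.3.3 Proof of Lemma 6

Let $t\le h$. By (8), $\|b_t\|_{4q}\le C$. Lemma 1 and (8) give $\|Z_t\|_{4q}\le C$, since $16q^2h\le8$ when $\delta_0$ is small. The Burkholder–Davis–Gundy inequality, applied to $Z_t-1=2^{-1/2}\int_0^tZ_\tau b_\tau\cdot dW_\tau$, then gives $\|Z_t-1\|_{2q}\le C\sqrt h$. The Gaussian representation in the proof of Lemma 1 gives $\|D_t\|_q\le C\delta$.

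Together with $\|u\|_p\le C$, these estimates and Hölder's inequality yield

$$\|u\xi\|\le C,\qquad\|u(X_0)(Z_t-1)\|_2\le C\sqrt h,\qquad\|u(X_0)(Z_tb_t-\xi(X_0))\|_2\le C\delta,\tag{9}$$

where the last bound is for $t<h$. By (7), (9) and $\mathcal Tu=u$, we have $\|u-P_hu\|\le C\sqrt h$. The spectral theorem extends this to $\|u-P_tu\|\le C\sqrt h$ for $t\le h$.

Take $g\in C_c^\infty$. Itô's formula over one step of the stationary ILA gives

$$\int_0^h\mathbb E[u(X_0)Z_t\,Ag(X_t)]\,dt=\int_0^h\mathbb E[u(X_0)Z_t\,b_t\cdot\nabla g(X_t)]\,dt.$$

By (9), the left integrand equals

$$\langle P_tu,Ag\rangle+O(\sqrt h\|Ag\|)=\langle v,Ag\rangle+O(\sqrt h\|Ag\|).$$

The right integrand equals $\langle u\xi,P_t\nabla g\rangle+O(\delta\|\nabla g\|)$, where $P_t$ acts on each coordinate. The spectral theorem and the Bochner inequality give

$$\|P_t\nabla g-\nabla g\|\le\sqrt h\,\|\nabla^2g\|\le\sqrt h\,\|Ag\|+\delta\|\nabla g\|.$$

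The time increment has been moved onto $\nabla g$, so no regularity of $\xi$ is used. Divide by $h$, and extend to $D(A)$ by the core property. ∎

#### 7.3.4 Proof of Lemma 7

We use a Stampacchia-type truncation to control the large values of $u$. By the Riesz representation theorem, there is $\tilde u\in H^1(\nu)$ with mean $1$ such that

$$\langle\nabla\tilde u,\nabla\varphi\rangle=\langle u\xi,\nabla\varphi\rangle\qquad\text{for all }\varphi\in H^1(\nu).\tag{10}$$

Lemma 6 with $g=A^{-1}(u-\tilde u)$ gives $\|u-\tilde u\|\le C\delta$. Let $w=(\tilde u-3)_+$, $S=\{\tilde u>3\}$ and $m=\nu(S)$. We claim that

$$\|w\|^2\le C(m+\delta^2).\tag{11}$$

This is immediate if $m=0$. It also holds if $m\ge1/e$, since $\|w\|\le C$. Otherwise let $\ell=\log(1/m)>1$. As $w$ vanishes outside $S$, Jensen's inequality and LSI give

$$\ell\|w\|^2\le{\rm Ent}_\nu(w^2)\le2\|\nabla w\|^2.$$

By (5) with $r=9$,

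$$\|w\xi\|^2\le\tfrac13\|\nabla w\|^2,\qquad\|\mathbf 1_S\xi\|^2\le m\ell.$$

Set $R^2=q\log(1/\delta)$. Hölder's inequality and the bound $\nu(|\xi|>R)\le e^{1/2-9R^2}$ give

$$\|u\xi\mathbf 1_{|\xi|>R}\|\le\|u\|_p\,\|\xi\|_{2q}\,\nu(|\xi|>R)^{1/(2q)}\le C\delta.$$

Now test (10) with $w$, and use $u\le w+3+|u-\tilde u|$ where $|\xi|\le R$:

$$\|\nabla w\|\le\|u\xi\mathbf 1_S\|\le\tfrac1{\sqrt3}\|\nabla w\|+3\sqrt{m\ell}+CR\delta.$$

Hence $\|w\|^2\le Cm+C\delta^2\log(1/\delta)/\ell$. If $m\le\delta$, the last term is at most $C\delta^2$. If $m>\delta$, it is at most $C\delta\le Cm$. This proves (11).

Finally, put $\bar v=\min\{|v|,2\}$. The pointwise bound $\bar v^2\le C(u\log u-u+1)$ gives $\|\bar v\|^2\le CH_\nu(\rho_\infty)$. Also,

$$m\le\nu(u>2)+\|u-\tilde u\|^2\le\|\bar v\|^2+C\delta^2.$$

Since $|v|\le\bar v+w+|u-\tilde u|$, the lemma follows from (11). ∎

#### 7.3.5 Proof of Theorem 1

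Whenever $\log\mathbb E_\nu e^{r|\xi|^2}\le1/2$, inequality (5) and Lemma 4 give

$$r\|\xi\cdot\nabla g\|^2\le3\|Ag\|^2+66\Lambda\|\nabla g\|^2.\tag{12}$$

In particular, (12) holds with $r=9$.

**Upper bound at stationarity.** Let $\mu=66\Lambda$ and $g=(\mu+A)^{-1}v$, which has mean zero. Define $N\ge0$ by

$$N^2=\langle v,Ag\rangle=\mu\|\nabla g\|^2+\|Ag\|^2.$$

By (5), LSI and the Poincaré inequality, $9\|g\xi\|^2\le\frac52\|\nabla g\|^2$. Using $v=\mu g+Ag$, Cauchy–Schwarz and (12), we find

$$\begin{aligned}\langle v\xi,\nabla g\rangle&=\mu\langle g\xi,\nabla g\rangle+\langle Ag,\xi\cdot\nabla g\rangle\\&\le N\big(\mu\|g\xi\|^2+\|\xi\cdot\nabla g\|^2\big)^{1/2}\\&\le\tfrac13N\big(\tfrac72\mu\|\nabla g\|^2+3\|Ag\|^2\big)^{1/2}\le\tfrac23N^2.\end{aligned}$$

Also, $\langle\xi,\nabla g\rangle=\langle\psi,Ag\rangle$ is at most $N\min\{\eta,\|\xi\|/\sqrt\mu\}$. Since $u=1+v$, Lemma 6 yields

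$$\tfrac13N\le\min\{\eta,\|\xi\|/\sqrt\mu\}+C\delta/\sqrt\mu+C\sqrt h.$$

We have $\|v\|\le\mu\|g\|+\|Ag\|\le2\sqrt\mu\,N$ and $\mu h\le CLh\le C\delta^2$. Therefore

$$\|v\|^2\le C\min\{\Lambda\eta^2,\|\xi\|^2\}+C\delta^2.\tag{13}$$

**Proof of (b) and (c).** Apply Lemma 6 with $g=A^{-1}(v-\psi)$. By (12) and the Poincaré inequality,

$$\|v-\psi\|\le\sqrt{69\Lambda/r}\;\|v\|+C\delta.\tag{14}$$

With $r=9$, this gives $\eta\le C\sqrt\Lambda\,\|v\|+C\delta$. Lemma 7 then gives $H_\nu(\rho_\infty)\ge c\eta^2/\Lambda-C\delta^2$. Lemma 5 and the lower semicontinuity of KL divergence complete (b).

If $r\ge300\Lambda$, the coefficient in (14) is less than $1/2$. Substituting $\|v\|\le\eta+\|v-\psi\|$ and rearranging proves (c).

**Proof of (a).** It remains to handle an initialization that has only finite KL divergence. Theorem 2 gives, for every initial law,

$$H_\nu(\rho_k)\le2e^{-hk/4}H_\nu(\rho_0)+C.\tag{15}$$

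By using (15) for the first $k\bmod2n$ steps, we may assume $k=2jn$. Put $\theta=0.99^j\le e^{-chk}$ and $H=H_\nu(\rho_0)<\infty$.

For a density $w\in L^2(\nu)$, interpolation between $L^1$ and $L^p$ and Lemma 5 give

$$\|\mathcal T^nw\|\le\|\mathcal T^nw\|_p^{0.99}\le(e^{1/12}\|w\|)^{0.99}.$$

Iterating, we get

$$\log\|\mathcal T^{jn}w\|\le\theta\log\|w\|+9.\tag{16}$$

Let $u_0=\rho_0/\nu$, $S=\{u_0>e^{1/\theta}\}$ and $m=\rho_0(S)$. Since $\mathbb E_\nu[u_0\log_+u_0]\le H+1/e$, we have $m\le\theta(1+H)$. If $m\ge1/2$, then $1\le2\theta(1+H)$, and (15) already proves (a).

Otherwise write $\rho_0=(1-m)\rho'+m\rho''$, where $\rho'$ and $\rho''$ are the conditional laws on $S^c$ and $S$. The second term is omitted if $m=0$. Let $\rho_k'$ and $\rho_k''$ be their laws after $k$ steps.

The density of $\rho'$ is at most $2e^{1/\theta}$. By (16), its $L^2$ norm is at most $C$ after $jn$ steps. By Lemma 5, it is within $C\theta$ of $u$ in $L^2$ after $jn$ further steps. Since KL divergence is at most $\chi^2$ divergence,

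$$H_\nu(\rho_k')\le2\|v\|^2+C\theta^2.$$

For the other part, $mH_\nu(\rho'')\le H+1/e+m\log(1/m)\le1+H$. By convexity and (15),

$$\begin{aligned}H_\nu(\rho_k)&\le H_\nu(\rho_k')+mH_\nu(\rho_k'')\\&\le2\|v\|^2+C\theta^2+2e^{-hk/4}(1+H)+C\theta(1+H).\end{aligned}$$

Inserting (13) proves (a). ∎
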